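# How Small Is Too Small? Initialization Scale and Effective Width in Over-parametrized Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the initialization scale $\delta$ limits the deflation process of gradient flow on orthogonal fourth-order tensors in dimension $d$. A model with $m$ components has an *effective width* $N$, given by $1/\log N=1/\log m+8\log(1/\delta)/d$. For tensors of rank $r$ this produces a sharp threshold at $\log(1/\delta)=d/(8\log r)$. A constant factor below the threshold, one polynomial width suffices for all polynomial condition numbers. At and beyond it, fitting tensors of condition number $\kappa$ in polynomial time takes width $r^{\kappa+o(1)}$. For moderate widths we determine which ground truth components are learned, and show that $\delta$ changes the exponent of the width scaling law. All results concern gradient flow without regularization or re-initialization.

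## 1 Introduction

Small initialization is a standard route to feature learning, and many analyses become simpler as its scale tends to zero. We ask whether it can be too small, in the tensor decomposition problem of Ge, Ren, Wang and Zhou (2021). The target and the model are
$$T^*=\sum_{i=1}^r a_ie_i^{\otimes4},\qquad T=\sum_{j=1}^m\frac{w_j^{\otimes4}}{\|w_j\|^2},$$
where the $e_i\in\mathbb R^d$ are orthonormal. Each $w_j$ starts with norm $\delta$ and a random direction, and follows gradient flow on $\frac12\|T-T^*\|_F^2$.

Ge et al. proved that, with a regularizer and periodic re-initialization, this flow performs *deflation*: it fits the large ground truth components and then moves on to smaller ones. They take $\delta$ polynomial in the target accuracy and in $1/d$. They also restrict the accuracy, for what they describe as technical reasons, in a way that forces $\log(1/\delta)=o(d/\log d)$. This suggests a question:

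*Does anything happen to gradient flow when $\log(1/\delta)$ reaches $d/\log d$?*

We show that deflation breaks down at exactly this scale. Write
$$m=r^\beta,\qquad \log\frac1\delta=\tau\cdot\frac{d}{8\log r},\qquad\kappa=\frac{a_1}{a_r}.$$
For all ranks $d^{\Omega(1)}\le r\le d$, the unmodified flow behaves as follows (Theorem 1).

- If $\tau<1$, every $\beta>1/(1-\tau)$ suffices, even when $\kappa$ is polynomially large.
- Exponents arbitrarily close to $1$ suffice for all tensors if and only if $\tau=0$.
- If $\tau\ge1$, the critical exponent is exactly $\kappa$. Below it, the loss can remain a constant fraction of its initial value until time $e^{\sqrt d}$.

For small ranks the critical exponent is exactly $\min\{\kappa,1/(1-\tau)\}$ for every $\tau<1$. The quantity behind these statements is the effective width $N$, defined by
$$\frac1{\log N}=\frac1{\log m}+\frac{8\log(1/\delta)}{d}.\tag{1}$$
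Roughly, $e_k$ is learned if $a_k\log m>\max_{i\ge N}a_i\log i$ (Theorem 2), and for moderate widths and effective ranks the converse holds (Theorem 3). For a power law $a_i=i^{-\alpha}$ the loss then stalls at $N^{1-2\alpha+o(1)}$, although the model can represent a tensor with loss of order $m^{1-2\alpha}$ (Corollary 4).

### 1.1 Our approach and technique

The first component to align with $e_i$ does so at time about $d/(16a_i\log m)$. It then needs time $\log(1/\delta)/(2a_i)$ to grow. The sum of these times is $d/(16a_i\log N)$, and until then $e_i$ keeps attracting other components. It captures about a $1/N$ fraction of them. After somewhat more than $N$ ground truth components, hardly any are left.

A proof must follow the unmodified flow through up to $d$ overlapping fitting events, and for superpolynomial time. We need the same two properties as Ge et al., and obtain them differently.

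**Local stability.** The leading off-diagonal error made by the components near $e_i$ is their weighted mean displacement. This mean decays on its own. The remaining error is quadratic in the displacements, so no regularizer is needed.

**Norm/correlation relation.** We give each component its own clock. Its $i$-th coordinate can become large only when the clock shows a value fixed at initialization, whatever the other components have done. These values are distinct, so only one coordinate becomes large. The argument is deterministic, so no re-initialization is needed.

### 1.2 Related works

**Deflation.** The closest work after Ge et al. is Ren, Nichani, Wu and Lee (2025). They prove that the two-homogeneous model deflates automatically at width $\tilde O(r)$, for $r\le d^c$ with a small constant $c$ and $\delta=d^{-C}$. They also derive the width scaling $m^{1-2\alpha}$. They cover online SGD and general even activations, which we do not. Their regime is $\tau=0$, where $N=m^{1-o(1)}$.

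The widths used by Li, Ma and Zhang (2020) and Oko et al. (2024) grow at least exponentially in $\kappa$. Ren et al. avoid this by training on the squared loss in a single phase. We show that for $\tau\ge1$ the exponential dependence returns for single-phase training, as a lower bound. The alignment times $A_{ji}$ below, and the use of lucky initial components, come from this line of work.

**Vanishing initialization.** Yarotsky, Golikov and Gusev (2026) show that the ordinary CP model on diagonal targets tends to a greedy matching as $\delta\to0$ in fixed dimension. Growth in that model is instantaneous compared with alignment, so no component is wasted. The $\log(1/\delta)$ growth time of two-homogeneous models is well known; see Kunin et al. (2025). Boursier and Flammarion (2025) show that early alignment can lead ReLU networks to spurious stationary points. Our contribution is to locate the scale at which alignment becomes harmful, and its cost in width. Zhou, Xu, Du and Fazel (2026) study orthogonal multi-index models in the other direction, beyond small initialization.

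### 1.3 Outline

Section 2 fixes the setting and Section 3 introduces the clocks. Section 4 states the theorems and the main steps. Section 5 discusses what remains open. Full proofs are in the appendix.

## 2 Preliminaries

**Notations.** We write $\bar w=w/\|w\|$ and $s\wedge t=\min\{s,t\}$. For a symmetric tensor $R$, the scalar $R(u^{\otimes4})$ and the vector $R(u^{\otimes3},I)$ are its contractions with four and three copies of $u$. The expression $\pm x$ stands for a quantity of absolute value at most $x$. The $w_j$ are *components* and the $e_i$ are *ground truth components*.

**Problem setup.** By rotation invariance, the $e_i$ are standard basis vectors. We fix a constant $K\ge1$, let $d\to\infty$, and assume throughout that
$$1=a_1\ge\dots\ge a_r\ge d^{-K},\qquad d^{1/K}\le m\le d^K,\qquad 2500K\log d\le\Lambda\le d^K,$$
where $\Lambda=\log(1/\delta)$. Set $a_i=0$ for $r<i\le d$. The initialization is $w_j(0)=\delta\bar g_j$, with independent $g_j\sim\mathcal N(0,I_d)$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

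We follow the flow up to the horizon
$$H=\min\{\delta^{-1/25},e^{\sqrt d}\}.$$
Thus $d^K\le H^{1/100}$, $\delta^2\le H^{-50}$ and $\log H\le\sqrt d$. If $\Lambda=\Omega(d/\log d)$, then $H=e^{\sqrt d}$.

Write the residual as
$$R=T^*-T=\sum_{i=1}^d\tilde a_ie_i^{\otimes4}-\Delta,$$
where $\Delta$ is $T$ with its diagonal entries set to zero. Note that $\tilde a_i\le a_i$. We call $e_k$ *fitted* at time $t$ if $|\tilde a_k(t)|\le H^{-2}$. We call it *missed* if $\tilde a_k(t)\ge a_k-H^{-2}$ for all $t\le H$.

## 3 Tensor power dynamics and clocks

Gradient flow is
$$\dot w_j=4\|w_j\|R(\bar w_j^{\otimes3},I)-2R(\bar w_j^{\otimes4})w_j.$$
With $\mu_j=\|w_j\|^2$, it gives
$$\dot\mu_j=4\mu_jR(\bar w_j^{\otimes4}),\qquad\frac{d}{dt}(\mu_j\bar w_j)=4\mu_jR(\bar w_j^{\otimes3},I).\tag{2}$$
Since $\|R\|_F$ does not increase, the flow exists for all time and no $w_j$ reaches zero. Define
$$x_j=\delta^{-2}\mu_j\bar w_j,\qquad v_{ji}=x_{ji}^{-2},\qquad s_j(t)=\int_0^t\|x_j\|^{-2}.$$
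We call $s_j$ the *clock* of component $j$. By (2),
$$\dot v_{ji}=-8\tilde a_i\,\dot s_j\pm8\|x_j\|\,\|\Delta\|_F\,v_{ji}^{3/2}.\tag{3}$$

Let $p_{ji}=\bar g_{ji}^2=1/v_{ji}(0)$. If $R$ were equal to $T^*$, then $v_{ji}$ would decrease linearly in the clock. It would reach zero at the *arrival time*
$$A_{ji}=\frac1{8a_ip_{ji}},$$
which we set to $\infty$ for $i>r$. The clock runs at nearly unit speed until a coordinate becomes large, and then it almost stops.

## 4 Main theorems and proof sketch

The *two-level tensor* with ratio $\kappa$ has $a_i=1$ for $i\le\lceil r/2\rceil$ and $a_i=1/\kappa$ for the remaining $i\le r$.

**Theorem 1 (Threshold).** Suppose that $r\ge d^{1/K}$, that $\log m/\log r\to\beta$, and that $8\Lambda\log r/d\to\tau\in[0,\infty]$. Put $b=1/(1-\tau)$ if $\tau<1$, and $b=\infty$ otherwise. Let $\kappa>1$ be a constant.

(a) Suppose that $\beta>b$, or that $\beta>\kappa\ge a_1/a_r$. Then w.h.p. $\|T-T^*\|_F\le1/H$ for all $t\ge d/(8a_r\log N)$.

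(b) Suppose that $\beta<\kappa$ and $\beta<\max\{b-1,(b+1)/2\}$. Then for the two-level tensor, w.h.p. all but $o(r)$ of the ground truth components of weight $1/\kappa$ are missed.

(c) If $m,r\le d^{1/8}$, the conclusion of (b) holds for every $\beta<\min\{\kappa,b\}$.

The next two theorems treat general weights. Fix $\epsilon\in(0,1/2)$ and define
$$t_k^*=\frac d{16a_k\log N},\qquad\Phi(n)=\max\{a_i\log(i+1):i\le r,\ i+1\ge n\},$$
where an empty maximum is zero.

**Theorem 2 (What is learned).** W.h.p., every $e_k$ with $k\le r$ and
$$(1-\epsilon)a_k\log m\ge\Phi(N^{1-\epsilon})$$
is fitted at all times in $[(1+\epsilon)t_k^*,H]$.

**Theorem 3 (What is missed).** Let $m\le d^{1/8}$. Suppose that $n\le r$ satisfies $n\ge N^{1+\epsilon}$, $\log n=\Omega(\log d)$ and $n+\sum_{i>n}(a_i/a_n)^2\le d^{1/8}$. Then any given $e_k$ with
$$(1+\epsilon)a_k\log m\le a_n\log n$$
is missed w.h.p. Moreover, w.h.p. all $e_k$ with $(1+\epsilon)a_k\log(md)\le a_n\log n$ are missed.

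**Corollary 4 (Scaling law).** Let $r=d$ and $a_i=i^{-\alpha}$ for a constant $\alpha>1/2$. If $m\le d^{1/9}$ and $\Lambda=O(d/\log d)$, then w.h.p.
$$\|T-T^*\|_F^2=N^{1-2\alpha+o(1)}\qquad\text{for all }t\in[dm^\alpha,H].$$

For example, at $\Lambda=d/(8\log m)$ we have $N=\sqrt m$, so the exponent of the width scaling law is halved.

### 4.1 Induction hypothesis and local stability

**Lemma 5 (Initialization).** W.h.p., uniformly in $j$ and $i$,
$$\|g_j\|^2=(1+o(1))d,\qquad H^{-1/4}\le p_{ji}\le O\Big(\frac{\log d}d\Big),\qquad\sum_ip_{ji}^2=O\Big(\frac1d\Big),$$
and $|A_{ji}-A_{jk}|\ge H^{-1/2}$ for all distinct $i,k\le r$.

The remaining statements of this section hold deterministically on this event.

Let $\sigma_j$ be the first time at which $\|x_j\|=H^{20}$, with $\sigma_j=\infty$ if this does not happen by time $H$. Component $j$ is *light* before $\sigma_j$ and *heavy* from then on. Its *axis* $c(j)$ is the index maximizing $|x_{ji}(\sigma_j)|$. Let $z_j$ be $\bar w_j$ with coordinate $c(j)$ set to zero.

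**Proposition 6 (Induction hypothesis).** For all $t\le H$:

(a) $\|\Delta\|_F\le H^{-26}$, and $\tilde a_i\ge-H^{-26}$ for all $i$;

(b) every heavy component has $\|z_j\|\le H^{-14}$;

(c) every heavy component has $c(j)\le r$ and $\sigma_j\ge A_{j,c(j)}-2$.

A heavy component is therefore lost to all other ground truth components, even if its norm is still tiny.

### 4.2 From discovery to fitting

The *discovery time* and *fitting time* of $e_i$ are
$$D_i=\min\{\sigma_j:c(j)=i\},\qquad F_i=D_i+\frac{\Lambda}{2a_i}.$$
Both are infinite if no component has axis $i$. We call $i\le r$ *open* at time $t$ if $\tilde a_i\ge a_i-H^{-26}$ on $[0,t]$.

**Lemma 7 (Delay).** Let $i\le r$, $t\le H$ and $\theta_i=12\sqrt d/a_i$. If $t\le\max\{D_i,F_i-\theta_i\}$, then $i$ is open at time $t$. If $t\ge F_i+\theta_i$, then $|\tilde a_i(t)|\le H^{-26}$.

In particular, a ground truth component that is never discovered is missed.

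### 4.3 Where a component goes

Component $j$ escapes $e_i$ if $F_i$ comes well before $A_{ji}$. The next lemma shows that the ground truth components it escapes barely slow it down. Put $\xi=d^{-1/2}\log^2d$.

**Lemma 8 (Arrival).** Fix $j$, a time $t\le\sigma_j\wedge H$, and a set $J$ of indices that are open at time $t$. Put
$$u_i=\frac{t\wedge F_i}{A_{ji}}+\xi,\qquad E=\sum_{i\notin J}\frac{p_{ji}u_i}{1-u_i}.$$
Suppose that $u_i<1$ for all $i\notin J$, and that $E\le1$.

(i) If $t=\sigma_j$, then $c(j)\in J$.

(ii) If $J\ne\varnothing$, then $t\le(1+E)\min_{k\in J}A_{jk}+O(\sqrt d)\sum_{k\in J}1/a_k$.

For Theorem 2 we apply this lemma to a component whose $k$-th coordinate is lucky and whose other coordinates are typical. For the lower bounds we apply it to all or almost all components, and find that larger ground truth components capture them.

## 5 Conclusion

Deflation requires a ground truth component to be fitted before it has attracted too many components. Formula (1) measures this requirement. It shows that $\log(1/\delta)\asymp d/\log d$ is a real boundary for the unmodified flow.

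Our results have limits. For large ranks and $0<\tau<1$, Theorem 1 determines the critical exponent only to within an additive $1$. The lower bounds hold up to time $H$, and we do not claim that a missed component is missed forever. They do not apply to the re-initialized algorithm of Ge et al. We have treated only order four and continuous time.

## Overview of the appendix

Appendix A proves Lemma 5 and Proposition 6. Appendix B proves Lemmas 7 and 8, and Appendix C proves the main results. Probabilities are computed unconditionally, and the resulting events are intersected with that of Lemma 5.

We use two elementary facts.

- A standard Gaussian $g$ satisfies $\Pr[g^2\ge2x]\le e^{-x}$, and $\Pr[g^2\ge2x]=e^{-(1+o(1))x}$ as $x\to\infty$.
- The variables $\log g^2$ and $\log p_{ji}$ have densities bounded by an absolute constant. For the latter, the density at $\log p$ is $O(\sqrt{dp}\,(1-p)^{(d-3)/2})$.

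## A Proofs for initialization and Proposition 6

### A.1 Initialization

*Proof of Lemma 5.* For each fixed integer $q$, the $2q$-th central moments of $\sum_ig_{ji}^2$ and $\sum_ig_{ji}^4$ are $O(d^q)$. Taking $q$ large shows that w.h.p. all these sums are within $d^{3/4}$ of their means. The Gaussian tail gives $\max g_{ji}^2=O(\log d)$.

Next, $\Pr[p_{ji}<H^{-1/4}]=O(\sqrt dH^{-1/8})$. Since all $A_{ji}\ge1/8$, the event $|A_{ji}-A_{jk}|<H^{-1/2}$ confines $\log g_{jk}^2-\log g_{ji}^2$ to an interval of length $O(H^{-1/2})$. A union bound finishes the proof, because $m,d\le H^{1/100}$. ∎

### A.2 Continuity argument

In the next three lemmas, assume that (a) and (b) of Proposition 6 hold on $[0,t_0)$, where $t_0\le H$. Put $\rho_i=\max\{\tilde a_i,0\}$ and $\omega=H^{-27}$.

**Lemma A.1 (Light components).** For $0\le t'\le t\le t_0\wedge\sigma_j$,
$$v_{ji}(t)=v_{ji}(t')-8\int_{t'}^t\rho_i\,\dot s_j\pm H^{-4},\tag{4}$$
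$$\log v_{ji}(t)=\log v_{ji}(t')-8\int_{t'}^t\rho_i\bar w_{ji}^2\pm H^{-4}.\tag{5}$$
Moreover $\dot s_j\le e^{H^{-4}}$, so $s_j(t)\le t+1$.

*Proof.* As long as $v_{ji}\le2/p_{ji}$ for all $i$, we have $\dot s_j\le2$ and $v_{ji}\le2H^{1/4}$. After replacing $\tilde a_i$ by $\rho_i$, the error in (3) is then at most
$$8H^{20}H^{-26}(2H^{1/4})^{3/2}+16H^{-26}\le H^{-5}.$$
The same bound holds for (3) divided by $v_{ji}$, where we use $\dot s_j/v_{ji}=\bar w_{ji}^2$. Integration gives (4) and (5).

By (5), $v_{ji}\le e^{H^{-4}}/p_{ji}$, so the provisional bound never fails. Summing the reciprocals over $i$ gives the bound on $\dot s_j$. ∎

Let $S_i(t)$ be the set of heavy components with axis $i$, and define
$$\hat a_i=\sum_{j\in S_i}\mu_j,\qquad M_i=\sum_{j\in S_i}\mu_jz_j.$$
These quantities jump when a component becomes heavy. The total size of the jumps is at most $m\delta^2H^{20}\le\omega$. The same bound holds for the sum of $\mu_j$ over light components.

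**Lemma A.2 (Local stability).** On $[0,t_0)$ we have $\hat a_i\le2$ and
$$\tilde a_i=a_i-\hat a_i+O(\omega),\qquad\dot\mu_j=4\mu_j(\tilde a_i+O(\omega))\quad(j\in S_i).\tag{6}$$
Moreover, $\|\Delta\|_F=O(d\omega)$ and $\tilde a_i\ge-O(\omega)$. Every heavy component satisfies $\|z_j(t)\|\le\|z_j(\sigma_j)\|+O(H\omega)$.

*Proof.* By (a) and (b),
$$(1-H^{-28})^2\hat a_i\le T(e_i^{\otimes4})\le1+H^{-26},$$
so $\hat a_i\le2$. The flow commutes with changing the sign of a component. We may therefore assume that $\bar w_j=e_i+z_j+O(H^{-28})$ for $j\in S_i$. Expanding and using $dH^{-28}\le\omega$ gives, in Frobenius norm,
$$T=\sum_i\Big(\hat a_ie_i^{\otimes4}+4\,\mathrm{Sym}(e_i^{\otimes3}\otimes M_i)\Big)+O(\omega),\tag{7}$$
where Sym averages over permutations of the four modes. Since $M_i\perp e_i$, this proves the first part of (6). It also gives $\Delta(e_i^{\otimes3},I)=M_i+O(\omega)$.

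For $j\in S_i$, replacing $\bar w_j$ by $e_i$ in a contraction of $\Delta$ costs $O(H^{-40})$. Also $\Delta(e_i^{\otimes4})=0$. Hence
$$R(\bar w_j^{\otimes4})=\tilde a_i+O(\omega),\qquad R(\bar w_j^{\otimes3},I)=\tilde a_ie_i-M_i+O(\omega).$$
Now (2) gives the second part of (6). Between jumps it also gives
$$\frac{d\hat a_i}{dt}=4\hat a_i(a_i-\hat a_i+O(\omega)),\qquad\frac{dM_i}{dt}=-4\hat a_i(M_i+O(\omega)).$$
So there is a constant $C$ such that, between jumps, $\hat a_i$ cannot increase while above $a_i+C\omega$, and $\|M_i\|$ cannot increase while above $C\omega$. Both start at zero. Including the jumps, we get $\hat a_i\le a_i+O(\omega)$ and $\|M_i\|=O(\omega)$.

The bounds on $\tilde a_i$ and $\Delta$ follow from (6) and (7). Finally, (2) gives $\dot z_j=-4\tilde a_iz_j+O(\omega)$, so $\|z_j\|$ increases at speed at most $O(\omega)$. ∎

**Lemma A.3 (Norm/correlation relation).** If $t\le t_0\wedge\sigma_j$ and $|x_{ji}(t)|\ge H^5$, then $i\le r$ and $|s_j(t)-A_{ji}|\le H^{-1}$.

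*Proof.* If $i>r$, then $\rho_i=0$ and (5) gives $|x_{ji}|\le2$. So $i\le r$.

Let $t'$ be the first time at which $\tilde a_i\le a_i-H^{-3}$. Put $t'=t$ if there is no such time before $t$. If $t'<t$, then $\hat a_i(t')\ge H^{-3}/2$ by (6). After $t'$, the function $\log\hat a_i$ has derivative $4\rho_i+O(\omega)$, jumps only upward, and stays below $\log2$. In either case,
$$4\int_{t'}^t\rho_i\le\log(4H^3)+o(1).$$
Since $v_{ji}(t)\le H^{-10}$, equation (5) gives $v_{ji}\le17H^{-4}$ on $[t',t]$. As $\dot s_j\le v_{ji}$, we obtain $s_j(t)-s_j(t')\le17H^{-3}$.

On $[0,t']$ we have $\rho_i=a_i\pm H^{-3}$. Thus (4) gives
$$v_{ji}(t')=8a_i\big(A_{ji}-s_j(t')\big)+O(H^{-2}).$$
Therefore $|s_j(t)-A_{ji}|=O(H^{-2}/a_i)\le H^{-1}$. ∎

*Proof of Proposition 6.* Conditions (a) and (b) hold near time zero. Let $t_0\le H$ be maximal such that they hold on $[0,t_0)$.

Suppose $\sigma_j\le t_0$. At time $\sigma_j$, coordinate $c(j)$ of $x_j$ has size at least $H^{20}/\sqrt d\ge H^5$. Lemma A.3 and $s_j(t)\le t+1$ give (c). The arrival times of $j$ are $H^{-1/2}$-separated, so Lemma A.3 also shows that every other coordinate has size less than $H^5$. Hence $\|z_j(\sigma_j)\|\le\sqrt dH^{-15}$.

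By Lemma A.2 and continuity, (a) and (b) hold at $t_0$ with strict inequalities. No further component becomes heavy for a short time after $t_0$. Maximality therefore forces $t_0=H$. ∎

From now on, Lemmas A.1–A.3 are available on all of $[0,H]$.

## B Proofs for delay and arrival

*Proof of Lemma 7.* Before $D_i$ we have $\hat a_i=0$, so $i$ is open up to $D_i\wedge H$ by (6) and continuity. For $t\ge D_i$, equation (6) gives
$$\hat a_i(t)\le2m\delta^2H^{20}e^{4a_i(t-D_i)}=2mH^{20}e^{4a_i(t-F_i)}.$$
Since $e^{-4a_i\theta_i}\le H^{-48}$, this is at most $\omega$ when $t\le F_i-\theta_i$. The first claim follows.

For the second, (6) gives $d\hat a_i/dt\ge4\hat a_i(a'-\hat a_i)$ for a constant $a'=a_i-O(\omega)$. The jumps of $\hat a_i$ are upward, and $\hat a_i(D_i)\ge\delta^2$. Solving the resulting linear inequality for $1/\hat a_i$ yields
$$\frac1{\hat a_i(t)}\le\frac1{a'}+\delta^{-2}e^{-4a'(t-D_i)}\le\frac1{a'}+2e^{-4a_i(t-F_i)}.$$
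For $t\ge F_i+\theta_i$ we get $\hat a_i\ge a_i-O(\omega)$, and hence $|\tilde a_i|=O(\omega)$. ∎

*Proof of Lemma 8.* By Lemma 7, $\int_0^t\rho_i\le a_i(t\wedge F_i)+O(\sqrt d)$. For $i>r$ this is trivial, since $\rho_i=0$. By Lemma A.1 and $p_{ji}=O(\log d/d)$, throughout $[0,t]$ we have
$$v_{ji}\ge\frac1{p_{ji}}-8a_i(t\wedge F_i)-O(\sqrt d)\ge\frac{1-u_i}{p_{ji}}.$$
Hence $\sum_{i\notin J}x_{ji}^2\le1+E\le2$, which proves (i). Dividing by $\|x_j\|^2$ gives
$$1\le(1+E)\dot s_j+\sum_{k\in J}\bar w_{jk}^2.\tag{8}$$

Let $k\in J$. Since $k$ is open and $v_{jk}(t)>0$, equation (4) gives $s_j(t)\le A_{jk}+1$. Since $v_{jk}(0)\le H^{1/4}$ and $v_{jk}(t)\ge H^{-40}$, equation (5) gives
$$\int_0^t\bar w_{jk}^2=O\Big(\frac{\log H}{a_k}\Big)=O\Big(\frac{\sqrt d}{a_k}\Big).$$
Integrating (8) proves (ii). ∎

## C Proofs for the main theorems

All finite times chosen below are $O(d^{2K})$, and so lie below $H$.

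### C.1 Proof of Theorem 2

Let $\eta=\epsilon/10$. Call component $j$ *good for $k$* if
$$g_{jk}^2\ge2(1-\eta)\log m\qquad\text{and}\qquad g_{ji}^2\le2(1+\eta)\log(i+1)\ \text{ for all }i\ne k.$$
The first condition has probability $m^{-1+\eta-o(1)}$. The second is independent of it, and has probability at least $\prod_{i\ge1}(1-(i+1)^{-1-\eta})>0$. So, except with probability $d\exp(-m^{\eta-o(1)})$, every $k$ has a good component.

The indices covered by the theorem form an initial segment of $\{1,\dots,r\}$. We prove by induction along it that
$$D_k\le t_k:=\frac{(1+3\eta)d}{16a_k\log m}.$$
By (1), this implies $F_k\le(1+3\eta)t_k^*$. Since $\theta_k=o(t_k^*)$, Lemma 7 then gives the theorem.

Suppose $D_k>t_k$, and let $j$ be good for $k$. We apply Lemma 8 with $t=t_k\wedge\sigma_j$ and $J=\{k\}$. The index $k$ is open at time $t$. We claim that for every $i\ne k$,
$$a_i(t\wedge F_i)\le\frac{(1+3\eta)(1-\epsilon)d}{16\log(i+1)}.\tag{9}$$
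If $i+1\ge N^{1-\epsilon}$, this follows from $t\le t_k$ and the hypothesis on $k$. Otherwise it suffices to bound the left side by $(1+3\eta)d/(16\log N)$. For $i<k$ that is the inductive bound on $F_i$. For $i>k$ it follows from $a_i\le a_k$ and $N\le m$.

By (9) and goodness,
$$u_i\le(1+\eta)(1+3\eta)(1-\epsilon)+o(1)\le1-\eta.$$
For $i>\sqrt d$, inequality (9) also gives $u_i=O(dp_{ji}/\log d)+\xi$. Therefore, by Lemma 5,
$$\eta E\le\sum_{i\le\sqrt d}p_{ji}+O\Big(\frac d{\log d}\Big)\sum_ip_{ji}^2+\xi=o(1).$$
Lemma 8(ii) now gives
$$t\le\frac{(1+o(1))d}{16(1-\eta)a_k\log m}<t_k.$$
Thus $t=\sigma_j$, and Lemma 8(i) gives $c(j)=k$. This contradicts $D_k>t_k$. ∎

### C.2 Proof of Theorem 3

Put
$$\gamma=d^{-2/5},\qquad\bar t=\frac d{8a_n\log n},\qquad U=\{i:a_i\ge a_n/\log d\}.$$
The hypothesis gives $|U|\le d^{1/8}\log^2d$. By Cauchy–Schwarz, it also gives $\sum_{i\notin U}a_i/a_n\le d^{9/16}$.

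**Step 1: there are no near ties.** W.h.p., for all $j\ne j'$ and all distinct $i,k\in U$,
$$\Big|\log\frac{A_{ji}}{A_{jk}}\Big|\ge5\gamma,\qquad\Big|\log\frac{A_{ji}}{A_{j'i}+\Lambda/(2a_i)}\Big|\ge5\gamma.\tag{10}$$
Indeed, each inequality fails with probability $O(\gamma)$ by the density bounds, and $(m|U|^2+m^2|U|)\gamma=o(1)$.

**Step 2: components arrive on time.** We claim that every $j$ has two properties.

(P) If $\sigma_j\le\bar t$, then $|\log(\sigma_j/A_{j,c(j)})|\le\gamma$.

(Q) If $i\in U$ and $A_{ji}\le F_i$, then $\sigma_j\wedge\bar t\le e^\gamma A_{ji}$.

We use induction in the order of the $\sigma_j$. Fix $j$ and put $t=\sigma_j\wedge\bar t$. If $i\in U$ has $D_i<t$, then $e_i$ was discovered by an earlier component $j'$. Property (P) for $j'$ and (10) give
$$|\log(F_i/A_{ji})|\ge4\gamma.\tag{11}$$

Call $i\in U$ *available* unless both $D_i<t$ and $F_i<A_{ji}$. Let $k$ be the available index with the smallest $A_{jk}$, and put $J=\{k\}$ and $t'=t\wedge e^\gamma A_{jk}$. If no index is available, put $J=\varnothing$ and $t'=t$. We check the hypotheses of Lemma 8 at time $t'$.

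- The index $k$ is open by Lemma 7. Either $D_k\ge t$, or (11) gives $F_k\ge e^{4\gamma}A_{jk}$. In the latter case use $\theta_k=o(\gamma A_{jk})$.
- For $i\in U\setminus J$ we have $t'\wedge F_i\le e^{-4\gamma}A_{ji}$. This follows from (10) if $i$ is available, and from (11) if it is not. Hence $1-u_i\ge\gamma$.
- For $i\notin U$ we have $u_i\le\bar t/A_{ji}+\xi=O(a_i/a_n)+\xi=o(1)$.

Consequently,
$$E=O\Big(\frac{\log d}d\Big)\Big(\frac{|U|}\gamma+d^{9/16}\Big)+O(\xi)=o(\gamma).$$

If $J=\varnothing$, Lemma 8(i) gives $\sigma_j>\bar t$, and both properties are vacuous. Otherwise Lemma 8(ii) gives $t'\le(1+o(\gamma))A_{jk}$, so $t'=t$. This proves (Q), since an index with $A_{ji}\le F_i$ is available. If also $\sigma_j\le\bar t$, then $c(j)=k$ by Lemma 8(i). Proposition 6(c) supplies the lower bound needed for (P).

**Step 3: every axis is reached early.** Let $\eta=\epsilon/10$. W.h.p., every $j$ has an index $i\le n$ with
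$$g_{ji}^2\ge2(1-\eta)\log n\qquad\text{and}\qquad\max_{j'\ne j}g_{j'i}^2\le2(1+\eta)\log m.$$
Indeed, for fixed $j$ these events are independent over $i$, and each has probability $n^{-1+\eta-o(1)}$. For such an $i$,
$$A_{ji}\le\frac{(1+2\eta)d}{16a_i\log n}\le B:=\frac{(1+2\eta)d}{16a_n\log n}.$$

We claim that every $j$ with $\sigma_j\le H$ satisfies $A_{j,c(j)}\le(1+\eta)B$. This is clear if $c(j)=i$. Otherwise Proposition 6(c), equation (1) and $n\ge N^{1+\epsilon}$ give
$$F_i\ge\min_{j'\ne j}A_{j'i}-2+\frac\Lambda{2a_i}\ge\frac d{16(1+2\eta)a_i\log N}\ge A_{ji}.$$
Since $e^\gamma B<\bar t$, property (Q) gives $\sigma_j\le e^\gamma B$. The claim follows from Proposition 6(c).

**Step 4: small ground truth components are not reached.** Let $k$ be as in the theorem. With probability at least $1-m^{-\eta}$ we have $\max_jg_{jk}^2\le2(1+\eta)\log m$. Then every $j$ satisfies
$$A_{jk}\ge\frac d{16(1+2\eta)a_k\log m}\ge\frac{1+\epsilon}{(1+2\eta)^2}B>(1+\eta)B.$$
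By Step 3, no component has axis $k$, so $e_k$ is missed. For the simultaneous statement, use instead that w.h.p. $\max_{j,k}g_{jk}^2\le2(1+\eta)\log(md)$. ∎

### C.3 Proof of Theorem 1

By (1), $\log r/\log N\to1/\beta+\tau$. This limit is less than $1$ if $\beta>b$, and greater than $1$ if $\beta<b$. Put $n=\lceil r/2\rceil$, and take $\epsilon>0$ sufficiently small.

**Part (a).** If $\beta>b$, then $N^{1-\epsilon}>r+1$, so $\Phi(N^{1-\epsilon})=0$. If $\beta>\kappa\ge1/a_r$, then
$$\Phi(N^{1-\epsilon})\le\log(r+1)\le(1-\epsilon)a_r\log m.$$
In both cases Theorem 2 covers every $k\le r$. Together with Proposition 6(a), it gives $\|R\|_F\le1/H$ at time $2t_r^*$. The loss does not increase afterwards.

**Part (c).** We have $n\ge N^{1+\epsilon}$ and $(1+\epsilon)\kappa^{-1}\log m\le\log n$. By Theorem 3, each $e_k$ with $n<k\le r$ is missed with probability $1-o(1)$. By symmetry this probability does not depend on $k$. Markov's inequality finishes the proof.

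**Part (b).** Each component has at most one axis, so the claim is immediate if $\beta<1$. Assume $\beta\ge1$. Choose a finite $b'<b$ with $\beta<\max\{b'-1,(b'+1)/2\}$. Then $b'>\beta$ and $1/b'+\tau>1$. Choose $\eta\in(0,1/25)$ so small that
$$1/b'+\tau>1+10\eta,\qquad\kappa(1-5\eta)>\beta,$$
and so that either $\beta<b'-1$ or $2\beta+5\eta<b'+1$.

Put $\ell=d/(16\log r)$ and $G_{ji}=g_{ji}^2/(2\log r)$. Then
$$A_{ji}=\frac{(1+o(1))\ell}{a_iG_{ji}},\qquad\frac{\Lambda}{2\ell}\to\tau,\qquad\Pr[G_{ji}\ge x]\le r^{-x}.$$
Call $i\le n$ *early* if $\max_jG_{ji}\ge b'$. If $i\le n$ is not early, Proposition 6(c) gives $F_i\ge(1+9\eta)\ell$. By Lemma 7, such an $i$ is open at time $(1+3\eta)\ell$.

Let $J_j=\{i\le r:a_iG_{ji}\ge1-5\eta\}$. W.h.p., every $j$ satisfies
$$\max_{i\le n}G_{ji}\ge1-\eta\qquad\text{and}\qquad|J_j|\le d^{1/4}.$$
For a given $j$, the first bound fails with probability $\exp(-r^{\eta-o(1)})$. The second follows from Chernoff's inequality, since $\mathbb E|J_j|\le r^{5\eta}\le d^{1/5}$.

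Call $j$ *regular* if $J_j$ contains only non-early indices $i\le n$. For regular $j$, apply Lemma 8 with $J=J_j$ and $t=\sigma_j\wedge(1+3\eta)\ell$. For $i\notin J_j$,
$$u_i\le(1+3\eta)(1-5\eta)+o(1)\le1-\eta,\qquad u_i=O(dp_{ji}/\log d)+\xi.$$
So $E=o(1)$ by Lemma 5, and
$$t\le\frac{(1+o(1))\ell}{1-\eta}+O(d^{3/4})<(1+3\eta)\ell.$$
Hence $t=\sigma_j$ and $c(j)\le n$. Only irregular components can therefore discover a ground truth component of weight $1/\kappa$. It remains to show that w.h.p. there are $o(r)$ of them.

The expected number of $j$ for which $J_j$ contains an index $i>n$ is at most $mr\cdot r^{-\kappa(1-5\eta)}=o(r)$. If $\beta<b'-1$, then w.h.p. no index is early, because $mr\cdot r^{-b'}=o(1)$.

Otherwise, count the pairs $(j,i)$ with $i\in J_j$ early. Either $G_{ji}\ge b'$, or $G_{ji}\ge1-5\eta$ and $G_{j'i}\ge b'$ for some $j'\ne j$. The expected number of pairs is thus at most
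$$mr\Big(r^{-b'}+r^{-(1-5\eta)}\,m\,r^{-b'}\Big)=r^{1+\beta-b'+o(1)}+r^{2\beta-b'+5\eta+o(1)}=o(r).$$
Markov's inequality completes the proof. ∎

### C.4 Proof of Corollary 4

Here $\log N=\Theta(\log d)$. Fix $\epsilon\in(0,1/8)$. Since $\Phi(N^{1-\epsilon})=O(N^{-(1-\epsilon)\alpha}\log d)$, Theorem 2 shows that all $e_k$ with $k\le N^{1-2\epsilon}$ are fitted throughout $[dm^\alpha,H]$.

Now take $n=\lceil N^{1+\epsilon}\rceil$. Then $n+\sum_{i>n}(a_i/a_n)^2=O(n)=o(d^{1/8})$. By Theorem 3, all $e_k$ with $k\ge N^{1+2\epsilon}$ are missed.

Finally, $\|R\|_F^2=\sum_i\tilde a_i^2+\|\Delta\|_F^2$, and $-H^{-26}\le\tilde a_i\le a_i$ for all $i$. Summing the tails of $i^{-2\alpha}$ gives
$$\Omega\big(N^{(1+2\epsilon)(1-2\alpha)}\big)\le\|R\|_F^2\le O\big(N^{(1-2\epsilon)(1-2\alpha)}\big).$$
Since $\epsilon$ can be arbitrarily small, the corollary follows. ∎
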